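\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vg}{\boldsymbol{g}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ee}{\epsilon}
\newcommand{\br}[1]{\langle #1\rangle}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{claim}[thm]{Claim}
\newtheorem{rem}[thm]{Remark}
\newtheorem{qu}[thm]{Question}

\title{Explicit hopping cyclic codes and optical orthogonal codes of almost optimal rate near the Plotkin bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hopping cyclic code (HCC) of length $n$ is a non-linear cyclic code whose orbits under the shift all have size $n$. Binary HCCs of constant weight are optical orthogonal codes (OOCs). The known Gilbert--Varshamov bounds for these codes are non-constructive, and Zhang, Shangguan, and Ge asked for explicit constructions with Zyablov-type parameters.

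For fixed $q$ and $\ee$ and every sufficiently large $n$, we construct explicit $q$-ary HCCs of relative distance $1-1/q-\ee$ and rate $\ee^{2+o(1)}$, where $o(1)\to0$ as $\ee\to0$. We also construct explicit OOCs of weight $pn$, relative distance $2p(1-p)-\ee$, and the same rate. The exponent $2$ is optimal even without cyclicity, while the Zyablov bound has exponent $3$. For HCCs over prime alphabets, $\ee$ may be as small as $n^{-1/2+o(1)}$. In particular, at every length $n$ we obtain $2^k$ explicit binary sequences whose nontrivial periodic and aperiodic correlations are at most $\sqrt{kn}\,(n/k)^{o(1)}$ as $n/k\to\infty$. For $k\ge C\log n$ this is optimal up to a factor $(n/k)^{o(1)}$, whereas the classical families based on the Weil bound give $O(k\sqrt n/\log n)$. The proofs combine algebraic geometry codes, an alphabet reduction that respects shifts, and Fourier analysis.
\end{abstract}

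\section{Introduction}

Random codes attain the Gilbert--Varshamov bound (GV bound), but constructing such codes deterministically over small alphabets is a central open problem of coding theory. For binary codes of large distance, Ta-Shma \cite{TS} solved it up to a subpolynomial factor in the rate. In this paper we reach the same trade-off with non-linear cyclic codes, and hence with families of sequences of low correlation.

We first fix some notation. Let $[q]=\{0,\ldots,q-1\}$ and write $\vx\in[q]^n$ as $(\vx(0),\ldots,\vx(n-1))$. Logarithms are to base $2$. An {\it $(n,M,d)_q$-code} is a set of $M$ words in $[q]^n$ with pairwise Hamming distances at least $d$. Its {\it rate} is $(\log M)/n$ and its {\it relative distance} is $d/n$. It is an {\it $(n,M,d)_q$-HCC} if it is closed under cyclic shifts and every codeword has $n$ distinct shifts. Following \cite{ZSG}, an $(n,M,d)_2$-HCC whose words all have weight $w$ is an {\it $(n,M,d;w)$-OOC}. Thus $M$ counts all shifts.

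A family $(\vx_m)_{m\in\{0,1\}^k}$ of words of length $n$ is {\it explicit} if a deterministic algorithm, given the parameters and $m$, outputs $\vx_m$ in time polynomial in $n$. The polynomial may not depend on $k$ or on the distance. An HCC is explicit if it consists of the shifts of an explicit family. All our losses will be constant powers of
\[
\Lambda(D):=2^{\sqrt{\log(4D)\,\log\log(4D)}}\qquad(D\ge1).
\]
This function is increasing, is larger than $2$, and equals $D^{o(1)}$ as $D\to\infty$.

\subsection{Known bounds and constructions}

\paragraph{Generic codes} Fix $q$ and a small $\ee>0$, and let $n\to\infty$. At relative distance $1-1/q-\ee$, the GV bound gives rate $\Omega(\ee^2)$. On the other hand, a set of unit vectors in $\mathbb R^n$ with pairwise inner products at most $\ee$ has size $M$ satisfying
\begin{equation}\label{eq:KL}
\log M=O(\ee^2\log(1/\ee))\cdot n,
\end{equation}
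by the bound of Kabatiansky and Levenshtein \cite{KL}. Mapping the $q$ symbols to the vertices of a regular simplex shows that the rate of a code is $O_q(\ee^2\log(1/\ee))$.

Among explicit codes, concatenation attains the Zyablov bound \cite{Zy}, which is of order $\ee^3$; see also \cite{ABNNR}. Ta-Shma \cite{TS} obtained binary codes of rate $\ee^{2+o(1)}$ from walks on expander graphs. His result has since been extended to other alphabets \cite{JM}, sharpened in the $o(1)$ term \cite{CC}, and simplified \cite{HMZ}. These works give no guarantee on the distance between shifted codewords.

\paragraph{Non-linear cyclic codes} It is not known whether asymptotically good linear cyclic codes exist. Without linearity, cyclic codes attain the GV bound, as shown by Haviv, Langberg, Schwartz, and Yaakobi \cite{HLSY} and by Niu, Xing, and Yuan \cite{NXY}. Zhang, Shangguan, and Ge \cite{ZSG} gained a further factor of order $n$ in the size, and proved the analogous bound for OOCs. All of these results are existential. One can protect an explicit code against shifts by inserting a fixed marker, as in the work of Levenshtein \cite{Lev}. However, the marker is common to all codewords and must occupy a constant fraction of the positions, which keeps the relative distance away from $1-1/q$.

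\paragraph{Sequences with low correlation} In sequence design, the same problem appears as the search for large families of $\pm1$ sequences with small auto- and cross-correlation; see the survey \cite{HK}. The standard large families go back to Sidelnikov \cite{Sid} and rest on the Weil bound. For $n+1$ a power of $2$ and $k\ge\log n$, they provide $2^k$ sequences with periodic correlation
\begin{equation}\label{eq:Weil}
O\left(k\sqrt n/\log n\right).
\end{equation}
A random family has correlation $O(\sqrt{kn})$. The bound \eqref{eq:Weil} is far weaker than this when $k$ is a power of $n$, and it is trivial when $k$ is much larger than $\sqrt n\log n$. Cyclic concatenations of Reed--Solomon codes give further large families \cite{AGM}, but their rate tends to zero.

\medskip
Zhang, Shangguan, and Ge \cite[Section VII]{ZSG} asked for explicit asymptotically good non-linear cyclic codes, for Zyablov-type bounds on them, and for the same in the constant weight case. We construct such codes at every relative distance below the Plotkin threshold. Near that threshold they exceed the Zyablov bound and have the exponent of the GV bound.

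\section{Main results}

\subsection{Hopping cyclic codes}

For $0<\ee<1$ and a constant $c$, put
\begin{equation}\label{eq:k}
k=\left\lfloor\frac{\ee^2n}{\Lambda(1/\ee)^{c}}\right\rfloor .
\end{equation}

\begin{thm}\label{thm:hcc}
For every $q\ge2$ there is a constant $c$ with the following property. Let $n$ be a positive integer, let $0<\ee<1-1/q$, and define $k$ by \eqref{eq:k}. Assume that $k\ge1$ if $q$ is prime, and that $k\ge n^{2/3}$ otherwise. Then there is an explicit $(n,n2^k,d)_q$-HCC with
\[
d\ge(1-1/q-\ee)n .
\]
\end{thm}

For fixed $\ee$, both assumptions hold for all large $n$. The rate is then at least $\ee^{2+o(1)}$, and the exponent $2$ is best possible by \eqref{eq:KL}. If $\ee$ depends on $n$, the two assumptions allow $\ee\ge n^{-1/2+o(1)}$ and $\ee\ge n^{-1/6+o(1)}$, respectively. No arithmetic condition is placed on $n$.

\subsection{Optical orthogonal codes}

OOCs were introduced by Chung, Salehi, and Wei \cite{CSW}. For weight $pn$, the Plotkin threshold $1-1/q$ is replaced by $2p(1-p)$.

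\begin{thm}\label{thm:ooc}
There is an absolute constant $c$ with the following property. Let $0<p<1$ with $pn\in\Z$, let $0<\ee<2p(1-p)$, and define $k$ by \eqref{eq:k}. Assume that $k\ge1$ if $p=1/2$, and that $k\ge n^{2/3}$ otherwise. Then there is an explicit $(n,n2^k,d;pn)$-OOC with
\[
d\ge(2p(1-p)-\ee)n .
\]
\end{thm}

Subtracting $p$ from all coordinates of such a code and normalizing gives unit vectors with inner products at most $\ee/(2p(1-p))$. So for fixed $p$ the exponent is again optimal by \eqref{eq:KL}.

\subsection{Equidistribution under all shifts}

Both theorems follow from a stronger statement. For $\vx,\vy\in[q]^n$, $a,b\in[q]$, and $\tau\in[n]$, let
\[
N_{a,b}(\vx,\vy;\tau)=|\{j\in[n-\tau]:\vx(j)=a,\ \vy(j+\tau)=b\}| .
\]
Call a triple $(m,m',\tau)$ {\it nontrivial} if $m\ne m'$ or $\tau\ne0$.

\begin{thm}\label{thm:main}
For every $q\ge2$ there is a constant $c_0$ with the following property. Let $1\le k\le n$, and let $(\mu_a)_{a\in[q]}$ be a rational probability vector with denominators at most $qn$. Suppose that
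\begin{itemize}
\item[(a)] $q$ is prime and $\mu_a=1/q$ for all $a$, or
\item[(b)] $k\ge n^{2/3}$.
\end{itemize}
Then there is an explicit family $(\vx_m)_{m\in\{0,1\}^k}$ in $[q]^n$ such that, for all $a,b\in[q]$ and all nontrivial $(m,m',\tau)$,
\begin{equation}\label{eq:main}
\left|N_{a,b}(\vx_m,\vx_{m'};\tau)-\mu_a\mu_b(n-\tau)\right|\le E:=\Lambda(n/k)^{c_0}\sqrt{kn}.
\end{equation}
\end{thm}

A cyclic shift by $\tau\neq0$ splits into two overlaps, so that
\begin{equation}\label{eq:per}
|\{j\in[n]:\vx(j)=a,\ \vy((j+\tau)\bmod n)=b\}|=N_{a,b}(\vx,\vy;\tau)+N_{b,a}(\vy,\vx;n-\tau).
\end{equation}
Hence the periodic counts of this family are within $2E$ of $\mu_a\mu_bn$. The next lemma converts \eqref{eq:main} into a bound in terms of $\ee$.

\begin{lem}\label{lem:eps}
If $c$ is sufficiently large in terms of $q$, and the number $k$ in \eqref{eq:k} is at least $1$, then $E\le\ee n/(8q)$.
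\end{lem}

\begin{proof}
Put $\Lambda=\Lambda(1/\ee)$ and $u=\log(4/\ee)\ge2$, so that $\log\Lambda\le u$. Since $k\ge\ee^2n/(2\Lambda^c)$, we have $\log(4n/k)\le(c+2)u$. Therefore $\Lambda(n/k)\le\Lambda^{c'}$, where $c'=\sqrt{(c+2)(1+\log(c+2))}$. It follows that $E\le\ee n\Lambda^{c_0c'-c/2}$. The exponent tends to $-\infty$ as $c\to\infty$, and $\Lambda>2$.
\end{proof}

\subsection{Outline of the proofs and relation to earlier work}

Let $P$ be about $\sqrt{n/k}$. We divide the $n$ positions into $k$ {\it frames} and each frame into $P$ {\it slots}. Every slot carries a quantized wave with one of $P$ frequencies. The proof of Theorem \ref{thm:main} has four steps.

\begin{itemize}
\item {\it Step 1.} Label the $kP$ slots by an algebraic geometry code and a synchronizing sequence. Two shifted label sequences then agree in only $O(k)$ places, but the alphabet has size $P^{O(1)}$.
\item {\it Step 2.} Reduce the alphabet to $\Z_P$, at the same length, so that every primitive linear relation between two shifted sequences, in different frames or for different messages, holds in at most $kP^{o(1)}$ places.
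\item {\it Step 3.} Use the resulting symbols as frequencies. Two waves correlate only if some of their harmonics nearly coincide, and this is a linear relation of the kind counted in Step 2.
\item {\it Step 4.} Bound the correlation of a frame with a shift of itself.
\end{itemize}

Step 2 is the main one. Ordinary concatenation reduces the alphabet only by increasing the length, and this is the source of the exponent $3$. We instead write the position of a slot in a base $B=P^{o(1)}$ and produce its frequency one digit at a time, with a fresh label for each digit. The solutions of a relation then form a tree that branches very little, except at $O(k)$ nodes per level. We start from the least significant digit, so that translations of $\Z_P$ preserve the tree.

Several ingredients are classical. Combining a large-alphabet code with an orthogonal inner code is the method of \cite{AGHP,BT} for small-bias sets. Before quantization, a frame is essentially a generalized Frank sequence in the sense of Kumar, Scholtz, and Welch \cite{KSW}, and case (a) of Step 4 uses the cancellation behind their perfect autocorrelation. We also use the method of conditional expectations and greedy vector balancing; see \cite{AS}. In contrast with \cite{TS,JM,CC,HMZ}, no expander graph is needed. Table \ref{table} summarizes the results.

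\begin{table}[h]
\renewcommand{\arraystretch}{1.8}
\caption{Limits and explicit constructions (fixed $q,p,\ee$ and large $n$ in the first two rows; $k\ge C\log n$ in the third)}\label{table}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
 & Limit & Benchmark & This paper\\\hline
Rate of HCCs & $O(\ee^2\log(1/\ee))$ & $\ee^3$ (Zyablov type) & $\ee^{2+o(1)}$, Theorem \ref{thm:hcc}\\\hline
Rate of OOCs & $O(\ee^2\log(1/\ee))$ & $\ee^3$ (Zyablov type) & $\ee^{2+o(1)}$, Theorem \ref{thm:ooc}\\\hline
Correlation of $2^k$ binary sequences & $\Omega\big(\sqrt{kn/\log(2n/k)}\big)$ & $O(k\sqrt n/\log n)$ & $\sqrt{kn}\,(n/k)^{o(1)}$, Proposition \ref{prop:seq}\\\hline
\end{tabular}
\end{table}

Section \ref{sec:appl} gives three applications, and Section \ref{sec:tools} collects the tools. Steps 1 and 2 are carried out in Section \ref{sec:patterns}, and Steps 3 and 4 in Section \ref{sec:proof}. Section \ref{sec:con} lists open questions.

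\section{Applications}\label{sec:appl}

\subsection{Binary sequences with low correlation}

The {\it aperiodic correlation} of $\vx,\vy\in\{\pm1\}^n$ at delay $\tau$ is $\sum_{j\in[n-\tau]}\vx(j)\vy(j+\tau)$. The {\it periodic correlation} is the sum over all $j\in[n]$, with indices modulo $n$.

\begin{prop}\label{prop:seq}
There is an absolute constant $c$ such that, for all $1\le k\le n$, there is an explicit family $(\vx_m)_{m\in\{0,1\}^k}$ in $\{\pm1\}^n$ whose periodic and aperiodic correlations at all nontrivial triples are at most $\Lambda(n/k)^c\sqrt{kn}$ in absolute value.
\end{prop}

\begin{proof}
Apply Theorem \ref{thm:main} (a) with $q=2$, and replace each symbol $a$ by $(-1)^a$. The aperiodic correlation is $\sum_{a,b}(-1)^{a+b}N_{a,b}$, which has absolute value at most $4E$. By \eqref{eq:per}, the periodic correlation has absolute value at most $8E$.
\end{proof}

This improves \eqref{eq:Weil} by a factor $k^{1/2-o(1)}$ whenever $k\ge n^{\eta}$ for a fixed $\eta>0$. To see that it is almost optimal, recall the Welch bound \cite{Wel}: for every integer $h\ge1$, among $M$ unit vectors in $\mathbb R^n$ there are two whose inner product $\theta$ satisfies
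\[
|\theta|^{2h}\ge\frac{M/\binom{n+h-1}{h}-1}{M-1}.
\]
Take $M=2^k$ and $h=\lfloor c_1k/\log(2n/k)\rfloor$, with $c_1>0$ small. If $k\ge C\log n$ for a large constant $C$, then $h\ge1$ and $\binom{n+h-1}{h}\le(2en/h)^h\le M/2$. So every family of $2^k$ sequences has a correlation of size $\Omega(\sqrt{hn})=\Omega(\sqrt{kn/\log(2n/k)})$, already at delay $0$.

\subsection{Frequency hopping sequences}

An {\it $(n,M,\lambda)_q$-FHS set} is a set of orbit representatives of an $(n,nM,n-\lambda)_q$-HCC. Thus $\lambda$ bounds the periodic Hamming correlations. For fixed $q$, Theorem \ref{thm:hcc} gives explicit FHS sets with $\lambda\le(1/q+\ee)n$. Steps 1 and 2 alone also cover growing alphabets.

\begin{prop}\label{prop:fhs}
There is an absolute constant $c$ such that, for all integers $q\ge2$, $n$, and $\lambda$ with $\Lambda(q)^c\max\{n/q,1\}\le\lambda<n$, there is an explicit $(n,2^k,\lambda)_q$-FHS set with $k\ge\lambda/\Lambda(q)^c$.
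\end{prop}

Every FHS set has $\lambda\ge n/q-1$ by the Lempel--Greenberger bound \cite{LG}, and $k\le(\lambda+1)\log q$ by the Singleton bound. So the value of $k$ is optimal up to a factor $q^{o(1)}$, and for $n\ge 2q$ so is the lower limit on $\lambda$. The proof is given at the end of Section \ref{sec:patterns}.

\subsection{Error-correcting weakly mutually uncorrelated codes}

A code is {\it $\kappa$-weakly mutually uncorrelated} ($\kappa$-WMU) if no proper prefix of length at least $\kappa$ of a codeword is also a suffix of a codeword \cite{YKGM}. The WMU codes derived from HCCs in \cite{ZSG} need $\kappa>n/q$. The aperiodic estimate \eqref{eq:main} removes this requirement.

\begin{prop}
Under the assumptions of Theorem \ref{thm:hcc}, with $c$ as in Lemma \ref{lem:eps}, there is an explicit $\lceil\ee n\rceil$-WMU $(n,2^k,d)_q$-code with $d\ge(1-1/q-\ee)n$.
\end{prop}

\begin{proof}
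Take the family of Theorem \ref{thm:main} with uniform $\mu$. Two of its words agree in at most $n/q+qE$ places. If a proper prefix of length $l$ equals a suffix, then \eqref{eq:main} with $\tau=n-l$ gives $l\le l/q+qE$, so $l\le2qE$. Both assertions now follow from Lemma \ref{lem:eps}.
\end{proof}

\section{Some useful lemmas}\label{sec:tools}

\subsection{Algebraic geometry codes of prescribed length}

Let $R\ge8$ be a power of $2$. For $\nu\ge1$, let $F_\nu=\F_{R^2}(y_1,\ldots,y_\nu)$, where $y_{i+1}^R+y_{i+1}=y_i^R/(y_i^{R-1}+1)$. Garcia and Stichtenoth \cite{GS} proved the following facts.
\begin{itemize}
\item The genus of $F_\nu$ is at most $R^\nu$. The pole of $y_1$ is totally ramified; we call the place above it $\mathfrak p$.
\item The places $y_1=\alpha$ with $\alpha\in\F_{R^2}\setminus\F_R$ split completely, giving $R^\nu(R-1)$ rational places.
\item For $\nu\ge2$, the extension $F_\nu/F_{\nu-1}$ is Galois, and its group consists of the maps $y_\nu\mapsto y_\nu+\alpha$ with $\alpha\in\F_R$.
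\end{itemize}
Shum, Aleshnikov, Kumar, Stichtenoth, and Deolalikar \cite{Shum} showed that a generator matrix of the code obtained by evaluating a Riemann--Roch space $\mathcal L(a\mathfrak p)$ at these rational places can be computed in time polynomial in their number.

\begin{lem}\label{lem:AG}
For integers $k\ge1$ and $P\ge4$, there are an alphabet $\Sigma$ with $|\Sigma|\le16P^3$ and words $\sigma_m\in\Sigma^{kP}$, $m\in\{0,1\}^k$, any two of which agree in at most $3k$ coordinates. Each $\sigma_m$ can be computed in time polynomial in $kP$.
\end{lem}

\begin{proof}
Put $L=kP$, and let $R$ be the power of $2$ with $P<R\le2P$. If $L\le R^3$, use a Reed--Solomon code of dimension $k$ and length $L$ over a field of characteristic $2$ and size less than $2L$.

Otherwise, take the least $\nu$ with $N_0:=R^\nu(R-1)\ge L$. Then $\nu\ge3$ and $N_0<RL$. Choose an additive subgroup $H\subseteq\F_R$ with $L\le N_0/|H|<2L$. It acts on $F_\nu$, fixes $\mathfrak p$, and permutes the $N_0$ evaluation places freely. By the Hurwitz formula, the genus of its fixed field is at most
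\[
1+\frac{R^\nu}{|H|}<1+\frac{2L}{R-1}\le1+2k,
\]
and hence at most $2k$. The Riemann--Roch theorem in the fixed field shows that the $H$-invariant functions in $\mathcal L(3k|H|\mathfrak p)$ form a space of dimension at least $k$.

A nonzero function in $\mathcal L(3k|H|\mathfrak p)$ has at most $3k|H|<N_0$ zeros. So the codewords that are constant on $H$-orbits form a subcode of dimension at least $k$, and each nonzero word of this subcode vanishes on at most $3k$ orbits. Find $k$ independent words in it by linear algebra. Let $\sigma_m$ be their combination with coefficient vector $m$, restricted to one coordinate from each of $L$ orbits.
\end{proof}

\subsection{Permutations with few linear coincidences}

Fix a prime $\ell$. A pair of integers $(r,r')$ is {\it primitive} if $\ell$ does not divide both of them.

\begin{lem}\label{lem:perm}
Let $B$ be a power of $\ell$, let $\Phi$ be a finite set, and let $K!>|\Phi|B^4$. In time polynomial in $|\Phi|$, $B$, and $K$ one can find permutations $(h_\varphi)_{\varphi\in\Phi}$ of $\Z_B$ with the following property. For all $\varphi\ne\varphi'$, all primitive $(r,r')$, and all $\delta,\rho\in\Z_B$, the congruence
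\begin{equation}\label{eq:inner}
r\,h_\varphi(w)-r'h_{\varphi'}(w+\delta)\equiv\rho\pmod B
\end{equation}
has fewer than $K$ solutions $w\in\Z_B$.
\end{lem}

\begin{proof}
We may assume that $K\le B$. We choose the permutations one after another. The requirement is symmetric in $\varphi$ and $\varphi'$, so it suffices to find a new permutation $h=h_\varphi$ that meets it for every earlier $h_{\varphi'}$.

Each choice of $(\varphi',r,r',\delta,\rho)$ defines a set of cells
\[
T=\{(w,y)\in\Z_B^2:ry-r'h_{\varphi'}(w+\delta)\equiv\rho\},
\]
and there are at most $|\Phi|B^4$ such sets. If $r$ is a unit, then $T$ has exactly one cell in each row. Otherwise $r'$ is a unit, and $T$ has exactly one cell in each column because $h_{\varphi'}$ is a permutation. In both cases $|T|=B$. If $\Gamma$ is the graph of a uniformly random permutation, then
\[
\mathbb E\binom{|\Gamma\cap T|}{K}\le\binom BK\frac{(B-K)!}{B!}=\frac1{K!}.
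\]
So the integer $Y=\sum_T\binom{|\Gamma\cap T|}K$ has mean less than $1$. Fix $h(0),h(1),\ldots$ in turn, keeping the conditional mean of $Y$ below $1$. At the end $Y=0$, as required.

It remains to compute the conditional means. Suppose that $f$ rows and $f$ columns are still free, and that $g$ cells of $T$ have been used. Then $T$ contributes
\[
\sum_{0\le i\le\min\{f,K\}}\binom g{K-i}M_i\frac{(f-i)!}{f!},
\]
where $M_i$ is the number of sets of $i$ free cells of $T$ in distinct rows and columns. Group the free cells of $T$ by column if $r$ is a unit, and by row otherwise. Then $M_i$ is the $i$-th elementary symmetric function of the group sizes, which can be computed in polynomial time.
\end{proof}

\subsection{Exponential sums}

Write $e(\xi)=\exp(2\pi\mathrm i\xi)$, and let $\|\xi\|$ be the distance from $\xi$ to $\Z$. For an interval $U$ of integers,
\begin{equation}\label{eq:geo}
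\Big|\sum_{u\in U}e(\xi u)\Big|\le\min\Big\{|U|,\frac1{2\|\xi\|}\Big\}.
\end{equation}
Let $\br r_N=\max\{1,N\|r/N\|\}$. By \eqref{eq:geo}, the indicator function $f$ of an interval in $\Z_N$ satisfies
\begin{equation}\label{eq:four}
f(y)=\sum_{r\in\Z_N}\hat f(r)e(ry/N),\qquad|\hat f(r)|\le1/\br r_N .
\end{equation}
For a prime power $P$ and $\rho\in\Z_P$, put $\gamma(\rho)=\gcd(\rho,P)$ if $\rho\ne0$, and $\gamma(0)=1$.

\begin{lem}\label{lem:sums}
Let $P$ be a prime power dividing $N$. Then
\[
\sum_{\substack{r,r'\in\Z_N\\(r,r')\ne(0,0)}}\frac{\gcd(r,r',P)}{\br r_N\br{r'}_N}=O(\log^3N),\qquad
\sum_{\rho\in\Z_P}\frac{\gamma(\rho)}{\br\rho_P}=O(\log^2P),\qquad
\sum_{r,r'\in\Z_P}\frac{\gamma(r-r')}{\br r_P\br{r'}_P}=O(\log^3P).
\]
\end{lem}

\begin{proof}
We have $\sum_r1/\br r_N=O(\log N)$. Likewise, for each of the $O(\log P)$ divisors $g$ of $P$, the sum of $g/\br r_N$ over the nonzero multiples $r$ of $g$ is $O(\log N)$. Hence $\sum_{r\ne0}\gcd(r,P)/\br r_N=O(\log^2N)$, and the first two estimates follow. Since $\br{r-r'}_P\le\br r_P+\br{r'}_P$, we also have
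\[
\frac1{\br r_P\br{r'}_P}\le\frac1{\br{r-r'}_P}\Big(\frac1{\br r_P}+\frac1{\br{r'}_P}\Big).
\]
So the third estimate follows from the second.
\end{proof}

\section{Construction of the hopping patterns}\label{sec:patterns}

This section produces the frequencies. For a message $m$, the frequency of slot $z$ in frame $v$ will be $s_{m,v}(z)$.

\begin{prop}\label{prop:pat}
Let $B\ge4$ be a power of a prime $\ell$, let $k,t\ge1$, and put
\[
P=B^t,\qquad K=\lceil13\log P\rceil,\qquad A=4BK^t .
\]
There are permutations $s_{m,v}$ of $\Z_P$, for $m\in\{0,1\}^k$ and $v\in[k]$, computable in time polynomial in $kP$, with the following properties.
\begin{itemize}
\item[(i)] Let $\Delta\in\Z$, and suppose that $m\ne m'$ or $\Delta\ne0$. For all integers $r,r'$ and all $\delta,\rho_0,\ldots,\rho_{k-1}\in\Z_P$, at most $\gcd(r,r',P)\,Ak$ pairs $(v,z)$ with $v,v+\Delta\in[k]$ and $z\in\Z_P$ satisfy
\begin{equation}\label{eq:rel}
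r\,s_{m,v}(z)-r's_{m',v+\Delta}(z+\delta)\equiv\rho_v\pmod P .
\end{equation}
\item[(ii)] Let $s=s_{m,v}$, let $(r,r')$ be primitive, and let $\delta,\rho\in\Z_P$ with $\delta\ne0$. Then at most $A\gamma(\rho)\gamma(r-r')$ elements $z\in\Z_P$ satisfy $r\,s(z)-r's(z+\delta)\equiv\rho\pmod P$.
\end{itemize}
\end{prop}

We begin with the labels. Put $L=kP$, take the words $\sigma_m$ of Lemma \ref{lem:AG}, and choose a prime $p_0$ with $L<p_0\le2L$. For $X\in[L]$, define
\[
\varphi_m(X)=\Big(X\bmod P,\ \Big\lfloor\frac{X^2\bmod p_0}{k}\Big\rfloor,\ \sigma_m(X)\Big)\in\Phi:=[P]\times[2P]\times\Sigma .
\]

\begin{claim}\label{claim:labels}
If $m\ne m'$ or $T\ne0$, then at most $3k$ integers $X$ satisfy $X,X+T\in[L]$ and $\varphi_m(X)=\varphi_{m'}(X+T)$.
\end{claim}

\begin{proof}
For $T=0$ this is Lemma \ref{lem:AG}. For $0<|T|<L$, equality of the second components forces $2TX+T^2$ to be congruent modulo $p_0$ to an integer of absolute value less than $k$. Since $2T$ is invertible modulo $p_0$, at most $2k-1$ values of $X$ qualify.
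\end{proof}

We have $|\Phi|B^4\le32P^9<2^{K-1}\le K!$, so Lemma \ref{lem:perm} provides permutations $(h_\varphi)_{\varphi\in\Phi}$. Identify $\Z_B$ with $[B]$ and $\Z_P$ with $[P]$. For $z=\sum_{i<t}z_iB^i$ with digits $z_i\in[B]$, set
\begin{equation}\label{eq:s}
s_{m,v}(z)=\sum_{i=0}^{t-1}B^i\,h_{\varphi_m(vP+(z\bmod B^i))}(z_i).
\end{equation}
Digit $i$ of $s_{m,v}(z)$ depends only on $z_0,\ldots,z_i$, and it is a bijective function of $z_i$ when the lower digits are fixed. Hence $s_{m,v}$ induces a permutation of $\Z_{B^i}$ for every $i\le t$.

Now fix any $m,m',\Delta,\delta,(\rho_v)$ and a primitive pair $(r,r')$. For $0\le i\le t$, let $Z_i(v)$ be the set of $y\in[B^i]$ that satisfy \eqref{eq:rel} modulo $B^i$. Every element of $Z_{i+1}(v)$ is a {\it lift} $y+wB^i$, with $w\in[B]$, of some $y\in Z_i(v)$. Call $(v,y)$ {\it exceptional at level $i$} if
\[
B^i\mid\delta\quad\text{and}\quad\varphi_m(vP+y)=\varphi_{m'}((v+\Delta)P+y).
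\]

\begin{claim}\label{claim:lift}
If $i<t$, $y\in Z_i(v)$, and $(v,y)$ is not exceptional at level $i$, then $y$ has at most $K$ lifts in $Z_{i+1}(v)$.
\end{claim}

\begin{proof}
Write $y+\delta=y'+\delta'B^i$ with $y'\in[B^i]$. Put $\varphi=\varphi_m(vP+y)$ and $\varphi'=\varphi_{m'}((v+\Delta)P+y')$. If $\varphi=\varphi'$, then the first components give $y=y'$, and $(v,y)$ is exceptional. So $\varphi\ne\varphi'$.

For $z=y+wB^i$, we have $z+\delta=y'+(w+\delta')B^i$. The lowest $i$ digits of $s_{m,v}(z)$ and of $s_{m',v+\Delta}(z+\delta)$ do not depend on $w$, and their next digits are $h_\varphi(w)$ and $h_{\varphi'}(w+\delta')$. Since $y\in Z_i(v)$, the congruence \eqref{eq:rel} modulo $B^{i+1}$ becomes
\[
r\,h_\varphi(w)-r'h_{\varphi'}(w+\delta')\equiv\rho'\pmod B
\]
for some $\rho'$ independent of $w$. This is an instance of \eqref{eq:inner}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pat}]
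The running time follows from Lemmas \ref{lem:AG} and \ref{lem:perm}.

For (i), suppose first that $(r,r')$ is primitive, and put $\zeta_i=\sum_v|Z_i(v)|$. By Claim \ref{claim:labels} with $T=\Delta P$, at most $3k$ pairs are exceptional at each level. Each of them has at most $B$ lifts. So Claim \ref{claim:lift} gives
\[
\zeta_0\le k,\qquad\zeta_{i+1}\le K\zeta_i+3kB .
\]
Therefore $\zeta_t\le kK^t+3kB(K^t-1)/(K-1)\le Ak$.

For a general pair, let $g=\gcd(r,r',P)$. If $g=P$, the trivial bound $kP$ suffices. Otherwise $(r/g,r'/g)$ is primitive. A frame $v$ with $g\nmid\rho_v$ has no solution. In every other frame, \eqref{eq:rel} says that
\[
(r/g)\,s_{m,v}(z)-(r'/g)\,s_{m',v+\Delta}(z+\delta)\equiv\rho_v/g+jP/g\pmod P
\]
for some $j\in[g]$. Apply the primitive case once for each $j$.

For (ii), we use the sets $Z_i=Z_i(v)$ with $m'=m$, $\Delta=0$, and $\rho_v=\rho$. Let $i<t$ be maximal with $B^i\mid\delta$, and put $g=\gcd(r-r',B^i)$. Modulo $B^i$, the congruence reads $(r-r')s(z)\equiv\rho$. Since $s$ permutes $\Z_{B^i}$, we get $|Z_i|\le g$, and $Z_i$ is empty unless $g\mid\rho$. No pair is exceptional at a level above $i$. Hence $|Z_{i+1}|\le gB$ and $|Z_t|\le gBK^t\le gA$.

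Suppose that $Z_t$ is nonempty. If $r\not\equiv r'\pmod P$, then $g\le\gamma(r-r')$. If $\rho\ne0$, then $g\le\gamma(\rho)$. In the remaining case $r\equiv r'$ is a unit and $\rho=0$. A solution would then satisfy $s(z)=s(z+\delta)$, which is impossible for a permutation.
\end{proof}

\begin{rem}\label{rem:A}
Fix $\ell$ and let $D\ge1$. Choose a power $B$ of $\ell$ with $\max\{4,\Lambda(D)\}\le B=O(\Lambda(D))$, and suppose that $P=B^t\le BD$. Then $\log P=O(\log4D)$ and $t\le1+\log D/\log\Lambda(D)$. Consequently
\[
\log A=O(\log B+t\log\log4D)=O(\log\Lambda(D)).
\]
Thus $A$, $B$, and $\log P$ are all at most $\Lambda(D)^{O(1)}$, with constants depending only on $\ell$.
\end{rem}

\begin{proof}[Proof of Proposition \ref{prop:fhs}]
Replacing $q$ by $\min\{q,n\}$, we may assume that $q\le n$. Take $\ell=2$, $D=q$, and $B$ as in Remark \ref{rem:A}. The hypothesis gives $q>\Lambda(q)^c$, so $B\le q$ if $c$ is large. Let $P$ be the largest power of $B$ not exceeding $q$. For large $c$ we have $\Lambda(q)^c\ge8AB$. Then $k=\lfloor\lambda/(4A)\rfloor$ satisfies $k\ge\lambda/(8A)$ and $kP\ge\lambda q/(8AB)\ge n$.

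Define $\vx_m(vP+z)=s_{m,v}(z)$, truncated to length $n$. An aperiodic delay $\tau$ determines $\delta=\tau\bmod P$ and at most two frame differences $\Delta$. For a nontrivial triple with $m=m'$, the difference $\Delta=0$ contributes no agreement, since $s_{m,v}$ is a permutation. In every other case a value of $\Delta$ contributes at most $Ak$ agreements, by Proposition \ref{prop:pat} (i) with $r=r'=1$ and $\rho_v=0$. By \eqref{eq:per}, every nontrivial periodic Hamming correlation is at most $4Ak\le\lambda$.
\end{proof}

\section{Proofs of Theorems \ref{thm:hcc}--\ref{thm:main}}\label{sec:proof}

\subsection{The sequences}

We work under the assumptions of Theorem \ref{thm:main}. Implied constants depend only on $q$. Put $D=n/k$. Let $\ell=q$ in case (a) and $\ell=2$ in case (b). Choose $B$ as in Remark \ref{rem:A}, and let $t\ge1$ be minimal such that $P=B^t\ge\sqrt D$. Then $P\le B\sqrt D$. Take the permutations of Proposition \ref{prop:pat}, and put
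\[
W=\lfloor n/(kP)\rfloor\le P,\qquad n_0=kPW>n-kP .
\]
Call a quantity {\it small} if its absolute value is at most $\Lambda(D)^{O(1)}\sqrt{kn}$. Since $kP\le B\sqrt{kn}$, Remark \ref{rem:A} shows that $AkP(\log P)^{O(1)}$ is small. If $W=0$, then $n<kP$ is small and any family satisfies \eqref{eq:main}. So assume that $W\ge1$.

In case (a) let $Q=1$. In case (b) let $Q$ be a prime with $P^2<Q\le2P^2$. Put $N=PQ$. Write each $j\in[n_0]$ as
\[
j=(vP+z)W+u,\qquad v\in[k],\ z\in[P],\ u\in[W],
\]
and say that $j$ lies in slot $z$ of frame $v$. Define the phase
\begin{equation}\label{eq:phase}
\theta_m(j)=\frac{s_{m,v}(z)\,u}{P}+\frac{\alpha_{m,v}\,j+\beta_{m,v}}{Q}\pmod1 .
\end{equation}
The offsets $\alpha_{m,v},\beta_{m,v}\in[Q]$ are zero in case (a). In case (b) they are chosen in Lemma \ref{lem:b}. Divide $[0,1)$ into consecutive half-open intervals $I_a$ of lengths $\mu_a$. Set $\vx_m(j)=a$ if $\theta_m(j)\in I_a$, and set $\vx_m(j)=0$ for $n_0\le j<n$.

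Fix a nontrivial triple $(m,m',\tau)$ and symbols $a,b$. A position $j$ with $j,j+\tau\in[n_0]$ is {\it internal} if $m=m'$ and $j,j+\tau$ lie in the same frame, and is {\it external} otherwise. Let $J_{\rm int}$ and $J_{\rm ext}$ be the two sets of positions. For either set $J$, put
\[
\operatorname{err}(J)=|\{j\in J:\vx_m(j)=a,\ \vx_{m'}(j+\tau)=b\}|-\mu_a\mu_b|J|,\qquad
S_J(r,r')=\sum_{j\in J}e\big(r\theta_m(j)-r'\theta_{m'}(j+\tau)\big).
\]
All phases are multiples of $1/N$. Let $f_a$ be the indicator function of $\{y\in[N]:y/N\in I_a\}$. We have $|\hat f_a(0)-\mu_a|\le1/N$ and $n/N\le kP$. Expanding $f_a$ and $f_b=\overline{f_b}$ by \eqref{eq:four}, we obtain
\begin{equation}\label{eq:err}
|\operatorname{err}(J)|\le2kP+\sum_{\substack{r,r'\in\Z_N\\(r,r')\ne(0,0)}}|\hat f_a(r)|\,|\hat f_b(r')|\,|S_J(r,r')| .
\end{equation}

We estimate $S_J$ slot by slot. The slot indices $\lfloor j/W\rfloor$ and $\lfloor(j+\tau)/W\rfloor$ differ by $\lfloor\tau/W\rfloor$ or by $\lfloor\tau/W\rfloor+1$. So if $j$ lies in slot $z$ of frame $v$, then $j+\tau$ lies in slot $(z+\delta)\bmod P$ of frame $v+\Delta$, where the {\it type} $(\Delta,\delta)\in\Z\times\Z_P$ takes at most four values. A position is internal exactly when $m=m'$ and $\Delta=0$.

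Fix $r,r'$ and a type. For given $v$ and $z$, the values of $u$ of this type form an interval of length at most $P$. On this interval, $r\theta_m(j)-r'\theta_{m'}(j+\tau)$ is an affine function of $u$ with slope
\[
\frac{r\,s_{m,v}(z)-r's_{m',v+\Delta}(z+\delta)}P+\xi_v,\qquad\xi_v=\frac{r\alpha_{m,v}-r'\alpha_{m',v+\Delta}}Q .
\]
Let $\rho_v$ be an integer nearest to $-P\xi_v$. For $\rho\in\Z_P$, let $T(\rho)$ be the number of pairs $(v,z)$ with $v,v+\Delta\in[k]$ and
\[
r\,s_{m,v}(z)-r's_{m',v+\Delta}(z+\delta)\equiv\rho_v+\rho\pmod P .
\]
For such a pair with $\rho\ne0$, the slope is at distance at least $(\br\rho_P-\frac12)/P\ge\br\rho_P/(2P)$ from $\Z$. By \eqref{eq:geo}, the sum over $u$ is then at most $P/\br\rho_P$ in absolute value, and this bound is trivially true for $\rho=0$. Hence the positions of the given type contribute at most
\begin{equation}\label{eq:type}
P\sum_{\rho\in\Z_P}\frac{T(\rho)}{\br\rho_P}
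\end{equation}
to $|S_J(r,r')|$.

\subsection{External positions}

\begin{lem}\label{lem:ext}
For every choice of the offsets, $\operatorname{err}(J_{\rm ext})$ is small.
\end{lem}

\begin{proof}
For an external type, Proposition \ref{prop:pat} (i) gives $T(\rho)\le\gcd(r,r',P)Ak$ for all $\rho$. By \eqref{eq:type},
\[
|S_{J_{\rm ext}}(r,r')|\le\gcd(r,r',P)\cdot O(AkP\log P).
\]
Insert this in \eqref{eq:err}, and use \eqref{eq:four} and the first estimate of Lemma \ref{lem:sums}. Since $N\le2P^3$, the result is $O(AkP\log^4P)$.
\end{proof}

\subsection{Internal positions}

Here $m=m'$ and $\tau>0$. The two cases of the theorem need different arguments.

\begin{lem}\label{lem:a}
In case (a), $\operatorname{err}(J_{\rm int})$ is small.
\end{lem}

\begin{proof}
Now $N=P$ is a power of $q$, and $f_a$ is the indicator function of an interval of length $P/q$. If $r\in\Z_P$ is a nonzero multiple of $q$, then $y\mapsto e(ry/P)$ is a nontrivial character of $\Z_{P/q}$, so $\hat f_a(r)=0$. Thus only primitive pairs $(r,r')$ contribute to \eqref{eq:err}. Fix such a pair, and note that $\rho_v=0$ for all $v$.

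For a type $(0,\delta)$ with $\delta\ne0$, Proposition \ref{prop:pat} (ii) gives $T(\rho)\le Ak\gamma(\rho)\gamma(r-r')$. By \eqref{eq:type} and the second estimate of Lemma \ref{lem:sums}, this type contributes at most $\gamma(r-r')\cdot O(AkP\log^2P)$.

The type $(0,0)$ occurs only if $0<\tau<W$. It then consists of all positions with $u\in[W-\tau]$, in all slots. Since each $s_{m,v}$ is a permutation, its contribution is exactly
\[
\sum_{v\in[k]}\sum_{u\in[W-\tau]}\sum_{z\in\Z_P}e\Big(\frac{s_{m,v}(z)\,(ru-r'(u+\tau))}P\Big)
=kP\cdot|\{u\in[W-\tau]:(r-r')u\equiv r'\tau\ (\mathrm{mod}\ P)\}| .
\]
If $r\ne r'$ in $\Z_P$, the congruence has at most $\gamma(r-r')$ solutions, because $W\le P$. If $r=r'$, it has none, because $r'$ is a unit and $0<\tau<P$.

Altogether, $|S_{J_{\rm int}}(r,r')|\le\gamma(r-r')\cdot O(AkP\log^2P)$. Now \eqref{eq:err}, \eqref{eq:four}, and the third estimate of Lemma \ref{lem:sums} give $\operatorname{err}(J_{\rm int})=O(AkP\log^5P)$.
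\end{proof}

\begin{lem}\label{lem:b}
In case (b), given $m$, one can compute offsets $(\alpha_{m,v},\beta_{m,v})_{v\in[k]}$ in time polynomial in $n$ such that $\operatorname{err}(J_{\rm int})$ is small for all $\tau>0$ and all $a,b$.
\end{lem}

\begin{proof}
A frame has length $F=PW\le P^2<Q$, and there are no internal positions if $\tau\ge F$. For a frame $v$ and offsets $(\alpha,\beta)\in[Q]^2$, let $G_v(\alpha,\beta)$ be the vector indexed by the triples $(\tau,a,b)$ with $0<\tau<F$, defined as follows. Its $(\tau,a,b)$ entry counts the $j$ such that $j$ and $j+\tau$ lie in frame $v$ and receive the symbols $a$ and $b$, respectively. Let $\vg_v(\alpha,\beta)$ be $G_v(\alpha,\beta)$ minus its average over $(\alpha,\beta)$.

If $(\alpha,\beta)$ is uniformly random, then $(\alpha j+\beta,\alpha(j+\tau)+\beta)$ is uniform on $\Z_Q^2$. So the two phases are independent, and each is uniform on $Q$ equally spaced points of the circle. The average of the $(\tau,a,b)$ entry is therefore
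\[
(F-\tau)\big(\mu_a\mu_b+O(1/Q)\big)=(F-\tau)\mu_a\mu_b+O(1).
\]
For each $\tau$, the entries of $\vg_v$ have total absolute value at most $2F$. Hence $\|\vg_v\|_2^2\le4F^3\le4P^6$.

Choose the offsets for $v=0,1,\ldots,k-1$ in turn, so that $\vg_v$ has a nonpositive inner product with $\vg_0+\cdots+\vg_{v-1}$. Such offsets exist because $\vg_v$ has average zero, and they are found by trying all $Q^2$ pairs. Then $\|\sum_v\vg_v\|_2^2\le4kP^6$. Since $|J_{\rm int}|=k(F-\tau)$, it follows that
\[
|\operatorname{err}(J_{\rm int})|\le2\sqrt k\,P^3+O(k)\le2B^3\sqrt{kn}\cdot\frac n{k^{3/2}}+O(k).
\]
This is small because $k\ge n^{2/3}$.
\end{proof}

\subsection{Completion of the proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}]
All but at most $kP$ of the positions $j\in[n-\tau]$ are internal or external. So the left side of \eqref{eq:main} is at most $kP+|\operatorname{err}(J_{\rm ext})|+|\operatorname{err}(J_{\rm int})|$. This is small by Lemmas \ref{lem:ext}--\ref{lem:b}, uniformly in $m,m',\tau,a,b$. Since $k$, $P$, and $Q$ are bounded by a fixed polynomial in $n$, the word $\vx_m$ can be computed from \eqref{eq:s} and \eqref{eq:phase} in polynomial time.
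\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hcc}]
Take $c$ from Lemma \ref{lem:eps}, and apply Theorem \ref{thm:main} with uniform $\mu$. For a nontrivial triple, \eqref{eq:main} and \eqref{eq:per} show that $\vx_m$ agrees with the cyclic shift of $\vx_{m'}$ by $\tau$ in at most $n/q+2qE\le(1/q+\ee)n<n$ places. Hence the $n2^k$ cyclic shifts of the words $\vx_m$ are distinct and have the required distance.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ooc}]
Take $c$ from Lemma \ref{lem:eps} with $q=2$, and apply Theorem \ref{thm:main} with $\mu=(1-p,p)$. For any $m'\ne m$, the weight of $\vx_m$ equals $N_{1,0}(\vx_m,\vx_{m'};0)+N_{1,1}(\vx_m,\vx_{m'};0)$, which is within $2E$ of $pn$. Flip the first few zeros or ones of $\vx_m$, at most $2E$ of them, to make its weight exactly $pn$.

Before this change, the cyclic distance at every nontrivial triple was at least $2p(1-p)n-4E$, by \eqref{eq:main} and \eqref{eq:per}. Afterwards it is at least $2p(1-p)n-8E\ge(2p(1-p)-\ee)n>0$. The cyclic shifts of the modified words form the required OOC.
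\end{proof}

\section{Conclusions}\label{sec:con}

Near the Plotkin threshold, explicit HCCs and OOCs attain the optimal rate exponent. Far from the threshold our codes have positive rate, but we do not claim that they reach the Zyablov bound there. We close with three questions.

\begin{qu}
The assumption $k\ge n^{2/3}$ is used only in Lemma \ref{lem:b}. Does Theorem \ref{thm:main} hold for all $k$ when $q$ is composite or $\mu$ is not uniform?
\end{qu}

\begin{qu}
Theorem \ref{thm:ooc} is almost optimal for fixed $p$. Are there explicit OOCs of almost optimal size when the weight is $n^{\eta}$ with $1/2<\eta<1$?
\end{qu}

\begin{qu}
Can the codes of Theorem \ref{thm:hcc} be decoded in polynomial time up to half the minimum distance, or list decoded up to the Johnson radius?
\end{qu}

\end{document}
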